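# THE SET OF LAGRANGIAN REGULAR POINTS OF A CONVEX SEMI-INFINITE SYSTEM

Claude

*Autonomous unpublished manuscript*

For any nonempty closed convex set $S\subset\mathbb R^n$, this paper determines which subsets of $S$ can be the set of Lagrangian regular points of a convex system with solution set $S$. The nonempty ones are obtained by deleting the faces cut out by a family of extreme inequalities. This family is arbitrary for general systems, and an arbitrary $G_\delta$ set for continuous systems with compact index set. For the latter systems we characterize the sets $S$ on which the regular points always form a Borel set: this happens whenever $\dim S\le3$, but not always in dimension four. We also find all $S$ for which regularity of every point implies the Farkas–Minkowski qualification and, among sets with interior, all those for which Slater's qualification implies it.

*Key words:* Semi-Infinite Programming, Lagrangian Regular Points, Constraint Qualifications, Farkas–Minkowski Systems, Extreme Rays, Analytic Sets.

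## 1. Introduction

Consider the problem

$$\text{Inf }\ \psi(x)\quad\text{s.t.}\quad f_t(x)\le0,\ t\in T, \tag{P}$$

where all the functions are finite and convex on $\mathbb R^n$, and let $S$ be its feasible set. Following López and Vercher [10], a point of $S$ is *Lagrangian regular* when the subgradients of the active constraints generate the normal cone to $S$ there. These are the points that give a Lagrangian saddlepoint for every convex objective which they minimize.

Slater's qualification, as formulated in [10], has three parts: $T$ is compact, $f_t(x)$ is continuous in $(t,x)$, and some point satisfies all the constraints strictly. It makes every feasible point regular [10, Theorem 3.8]. If $S$ is bounded, it also gives the global Farkas–Minkowski (F–M) qualification [10, Theorem 4.5]. We ask what remains when the strictly feasible point is given up: *which subsets of $S$ can be the set of regular points?*

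Regularity of all the feasible points has been studied as the locally Farkas–Minkowski property, by Puente and Vera de Serio [12] for linear systems and by Fajardo and López [3] for convex ones. Li, Nahak and Singer [9] treat regularity at a point, under the name of basic constraint qualification, and compare it with other conditions.

For linear systems with bounded solution set, the local property implies the global one [4, Chapter 5]. Dinh, Goberna, López and Son [2] formulate the global property through conjugate functions. For that version, Li, Ng and Pong [8] obtain the same implication whenever each linear function bounded above on $S$ attains its supremum. Pataki [11] characterizes the corresponding global property for linear systems over nice cones.

These works give criteria for a given system. To our knowledge, the shape of the set of regular points has not been examined. Descriptive questions about other sets attached to convex bodies have been considered, for instance by Holický and Keleti [5].

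We show that the failure of regularity is carried by the extreme inequalities of $S$, a classical notion in the theory of convex bodies [14], and we determine which of them a system can miss. The regular points always form a convex set, and they can be far from arbitrary: on a cube, regularity at two opposite vertices forces the F–M qualification. Nevertheless, on one four-dimensional semialgebraic body, the irregular points of a continuous linear system can be any analytic subset of a circle.

Section 2 contains the notation and two lemmas. Section 3 gives the description of the regular points (Theorem 3.4). Section 4 decides for which $S$ they form a Borel set under every continuous system (Theorem 4.3). Section 5 finds the exact range of validity of the local-to-global implications (Theorem 5.2). In particular, the hypotheses on $S$ in [8] and in [10, Theorem 4.5] are replaced by a necessary and sufficient one.

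## 2. Notation and preliminary results

Throughout, $S\subset\mathbb R^n$ is nonempty, closed and convex, and $N(x)$ is its normal cone at $x$. We write $K\{C\}$ for the convex cone generated by $C$, with $K\{\emptyset\}=\{0\}$. Countable sets may be finite.

A *representation* of $S$ is a system $\sigma=\{f_t(x)\le0,\ t\in T\}$ of finite convex functions whose solution set is $S$. We allow $T$ to be finite, since a constraint can be repeated. The representation is *continuous* if $T$ is a compact subset of some $\mathbb R^m$ and $f_t(x)$ is continuous in $(t,x)$. For $x\in S$, let

$$B(x):=\bigcup\{\partial f_t(x)\mid f_t(x)=0\}.$$

One always has $K\{B(x)\}\subset N(x)$. We say that *Guignard's condition* holds at $x$ if $\operatorname{cl}K\{B(x)\}=N(x)$, and that $x$ is *regular* if $K\{B(x)\}=N(x)$. By polarity, the former is parts (i) and (ii-a) of [10, Definition 3.3], and the latter is the whole definition. The set of regular points is denoted by $R(\sigma)$.

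We identify the inequality $a'x\le\beta$ with $v=(a,\beta)\in\mathbb R^{n+1}$ and write $v[x]:=\beta-a'x$. Put $\mathbf 1:=(0_n,1)$ and

$$V:=\{v\mid v[x]\ge0\text{ for all }x\in S\},\qquad L:=V\cap(-V).$$

Thus $L\ne\{0\}$ if, and only if, $\operatorname{int}S=\emptyset$. For $x\in S$, put

$$V_x:=\{v\in V\mid v[x]=0\}=\{(a,a'x)\mid a\in N(x)\}.$$

The cone $V_0:=V\cap L^\perp$ is closed and pointed, and $V=L+V_0$. An *extreme inequality* of $S$ is a unit vector $e$ on an extreme ray of $V_0$ such that $e[\cdot]$ is not constant on $S$. We denote the set of extreme inequalities by $E$, and define

$$E_x:=E\cap V_x,\qquad F(e):=\{x\in S\mid e[x]=0\}.$$

**Lemma 2.1.** *The following statements hold.*

(a) *$E$ is a $G_\delta$ subset of $\mathbb R^{n+1}$.*

(b) *If $e\in E$, $v_1,\dots,v_p\in V$ and $\sum v_i\in L+\mathbb R_+e$, then every $v_i$ lies in $L+\mathbb R_+e$. Moreover, $\mathbf 1\notin L+\mathbb R_+e$ and $\inf_{x\in S}e[x]=0$.*

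(c) *$V=L+K\{E\cup\{\mathbf 1\}\}$ and $V_x=L+K\{E_x\}$.*

(d) *$E_x\cap E_y=E_{(x+y)/2}$. If $E_y\subsetneq E_x$, then $\dim V_y<\dim V_x$.*

**Proof.** The extreme points of a compact base of $V_0$ form a $G_\delta$ set, and radial projection carries them onto the unit vectors of the extreme rays. A unit vector of $V_0$ that is constant on $S$ lies in $L+\mathbb R_+\mathbf 1$, so there is at most one such vector. This proves (a).

The first assertion of (b) follows by projecting onto $L^\perp$. The second holds because $e[\cdot]$ is not constant on $S$. If the infimum were $\varepsilon>0$, the decomposition $e=(e-\varepsilon\mathbf 1)+\varepsilon\mathbf 1$ would contradict these two assertions.

A closed pointed cone is generated by its extreme rays [13, Section 18]. Applying this to $V_0$ and to its face $V_0\cap V_x$ gives (c).

The equality in (d) holds because $e[\cdot]$ is affine and nonnegative on $S$. If $E_y\subsetneq E_x$, then $V_y\subset V_x$ by (c), and the functional $v\mapsto v[y]$ vanishes on $V_y$ but not on $V_x$. ∎

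We associate with $\sigma$ the cone

$$M(\sigma):=K\big\{(u,\,u'y-f_t(y)),\ t\in T,\ y\in\mathbb R^n,\ u\in\partial f_t(y);\ \ \mathbf 1\big\}.$$

By [10, Theorems 2.3 and 2.4, Definition 4.2], $\operatorname{cl}M(\sigma)=V$, and $\sigma$ satisfies the *F–M qualification* if, and only if, $M(\sigma)=V$.

**Lemma 2.2.** *Let $x\in S$. Then $x$ is regular if, and only if, $V_x\subset M(\sigma)$. Guignard's condition holds at $x$ if, and only if, $M(\sigma)\cap V_x$ is dense in $V_x$. If $\sigma$ is continuous, $M(\sigma)$ is a countable union of compact sets.*

**Proof.** A generator $v=(u,u'y-f_t(y))$ satisfies $-v[z]\le f_t(z)$ for all $z$. If $v[x]=0$, it follows that $f_t(x)=0$ and $u\in\partial f_t(x)$. A positive combination of generators vanishes at $x$ only if each of them does, and $\mathbf 1$ does not. Hence

$$M(\sigma)\cap V_x=\{(a,a'x)\mid a\in K\{B(x)\}\},$$

where the inclusion from right to left is obtained by taking $y=x$. This gives both equivalences.

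If $\sigma$ is continuous, the triples $(t,y,u)$ with $\|y\|\le k$ and $u\in\partial f_t(y)$ form a closed set. This set is bounded, because

$$\|u\|\le2\max\{|f_t(z)|\mid t\in T,\ \|z\|\le k+1\}.$$

The generators therefore form a countable union of compact sets. By Carathéodory's theorem, so does $M(\sigma)$. ∎

## 3. Description of the Lagrangian regular points

**Definition 3.1.** The *missing set* of a representation $\sigma$ is $G(\sigma):=E\setminus M(\sigma)$.

**Lemma 3.2.** *If $L\not\subset M(\sigma)$, then $R(\sigma)=\emptyset$ and the F–M qualification fails. If $L\subset M(\sigma)$, then*

$$R(\sigma)=S\setminus\bigcup_{e\in G(\sigma)}F(e),$$

*and the F–M qualification is equivalent to $G(\sigma)=\emptyset$.*

**Proof.** Every $V_x$ contains $L$, which gives the first assertion. If $L\subset M(\sigma)$, Lemma 2.1(c) shows that $V_x\subset M(\sigma)$ is equivalent to $E_x\cap G(\sigma)=\emptyset$. In the same way, $V=M(\sigma)$ is equivalent to $G(\sigma)=\emptyset$. ∎

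The next lemma shows that the missing set can be prescribed. A representation will be called *semialgebraic* if $T$ and the function $(t,x)\mapsto f_t(x)$ are semialgebraic. We use the Tarski–Seidenberg theorem and the decomposition of a semialgebraic set into finitely many locally closed semialgebraic pieces [1, Chapter 2].

**Lemma 3.3.** *For every $G\subset E$ there is a linear representation $\sigma_G$ of $S$ such that:*

(a) *$L\subset M(\sigma_G)$ and $G(\sigma_G)=G$;*

(b) *Guignard's condition holds at $x\in S$ unless $E_x=\{e\}$ for some $e\in G$;*

(c) *$\sigma_G$ is continuous if $G$ is a $G_\delta$ set, and it is continuous and semialgebraic if $S$ and $G$ are semialgebraic.*

**Proof.** Define

$$M_G:=V\setminus\{\lambda e+l\mid \lambda>0,\ e\in G,\ l\in L\}.$$

Suppose that $v_1,v_2\in V$ and that $v_1+v_2$ is one of the deleted vectors. By Lemma 2.1(b), so is $v_1$ or $v_2$. Hence $M_G$ is a convex cone. It contains $L$, $\mathbf 1$ and $E\setminus G$, and it does not meet $G$. The same lemma gives $v+\varepsilon\mathbf 1\in M_G$ for all $v\in V$ and $\varepsilon>0$, so $M_G$ is dense in $V$.

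Take any set $T$ with $K\{T\}=M_G$, and let

$$\sigma_G:=\{a'x-\beta\le0,\ (a,\beta)\in T\}.$$

By density its solution set is $S$, and $M(\sigma_G)=M_G$. This proves (a).

If $E_x$ has two distinct elements $e_1,e_2$, then $v+\varepsilon(e_1+e_2)\in M_G\cap V_x$ for all $v\in V_x$ and $\varepsilon>0$, again by Lemma 2.1(b). If $E_x$ does not meet $G$, then $V_x\subset M_G$. Thus (b) follows from Lemma 2.2.

It remains to choose $T$. Let $\Pi$ be the orthogonal projection onto $L^\perp$. The deleted vectors are those with $\Pi v\ne0$ and $\Pi v/\|\Pi v\|\in G$. If $G$ is a $G_\delta$ set, $M_G$ is therefore a union of compact sets $C_1,C_2,\dots$. Choose $\varepsilon_k>0$ so that $\varepsilon_kC_k$ lies in the ball of radius $1/k$ about $0$. Then $T:=\{0\}\cup\bigcup_k\varepsilon_kC_k$ is compact and generates $M_G$.

If $S$ and $G$ are semialgebraic, the unit vectors of $M_G$ form a finite union of locally closed semialgebraic sets $A$. Put

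$$\delta_A(v):=\min\{1,\operatorname{dist}(v,\operatorname{cl}A\setminus A)\},$$

with $\delta_A=1$ when $A$ is closed. The union of the sets $\{\delta_A(v)v\mid v\in\operatorname{cl}A\}$ is compact and semialgebraic, and it generates $M_G$. ∎

We can now answer the question posed in the Introduction.

**Theorem 3.4.** *Some representation of $S$ has no regular points if, and only if, $\operatorname{int}S=\emptyset$; the single constraint $\operatorname{dist}(x,S)^2\le0$ then has this property. For a nonempty set $R\subset S$, the following statements hold.*

(a) *$R$ is the set of regular points of some representation if, and only if,*

$$R=S\setminus\bigcup_{e\in G}F(e)\quad\text{for some }G\subset E. \tag{1}$$

(b) *$R$ is the set of regular points of some continuous representation if, and only if, (1) holds with a $G_\delta$ set $G$. The representation can then be chosen to be linear or, alternatively, to consist of one convex constraint.*

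(c) *If $S$ is semialgebraic, $R$ is the set of regular points of some continuous semialgebraic representation if, and only if, $R$ is semialgebraic and satisfies (1).*

**Proof.** Interior points are always regular. If $\operatorname{int}S=\emptyset$, every normal cone is nontrivial, whereas $\operatorname{dist}(\cdot,S)^2$ has zero gradient on $S$. This proves the first assertion.

Part (a) follows from Lemmas 3.2 and 3.3.

If $\sigma$ is continuous, $G(\sigma)$ is a $G_\delta$ set by Lemmas 2.1(a) and 2.2. Conversely, Lemma 3.3 realizes every $G_\delta$ set by a continuous linear system. Let $f$ be the maximum of its constraints. Where $f(x)=0$, the set $\partial f(x)$ is the convex hull of $B(x)$ [6, Section 4.2], and where $f(x)<0$ no constraint is active. Hence $\{f(x)\le0\}$ has the same regular points, and (b) is proved.

In (c), necessity follows from the theorems of Carathéodory and Tarski–Seidenberg. For sufficiency, observe that (1) remains true when $G$ is enlarged to the semialgebraic set $\{e\in E\mid F(e)\cap R=\emptyset\}$, and apply Lemma 3.3. ∎

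**Corollary 3.4.1.** *For every representation, $R(\sigma)$ is convex. If it is nonempty, it contains the relative interior of $S$. In addition:*

(a) *If $S$ is a polyhedron, the possible nonempty sets $R(\sigma)$ are exactly the complements of unions of facets.*

(b) *If $S$ is compact, has interior points, and has a unique supporting hyperplane at each boundary point, then the sets $S\setminus R(\sigma)$, with $\sigma$ continuous, are exactly the $G_\delta$ sets that are unions of proper exposed faces.*

**Proof.** Each set $S\setminus F(e)$ is convex and contains the relative interior of $S$. For a polyhedron, the sets $F(e)$ are the facets.

In (b), every boundary point has $E_x=\{\nu(x)\}$. The map $\nu$ is continuous from the compact boundary onto $E$, and its fibres are the proper exposed faces. The irregular set is $\nu^{-1}(G)$. Since $\nu$ and $\nu^{-1}$ both preserve countable unions of compact sets, $\nu^{-1}(G)$ is a $G_\delta$ set if, and only if, $G$ is. ∎

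The theorem also says exactly how regularity propagates.

**Corollary 3.4.2.** *Let $\emptyset\ne X\subset S$ and $x\in S$. Every representation that is regular at all points of $X$ is regular at $x$ if, and only if, $E_x\subset\bigcup_{y\in X}E_y$. The same criterion holds within the class of continuous representations.*

**Proof.** Sufficiency follows from Lemma 3.2. If some $e\in E_x$ belongs to no $E_y$ with $y\in X$, the continuous system $\sigma_{\{e\}}$ is regular on $X$ and not at $x$. ∎

**Example.** Two opposite vertices of a cube meet all its facets, and so do any two vertices of a simplex. Whatever convex constraints define such a set, regularity at these two points gives $L\subset M(\sigma)$ and $G(\sigma)=\emptyset$, and hence the F–M qualification.

## 4. Borel sets of regular points; a dichotomy

For a continuous representation, Theorem 3.4 shows that $S\setminus R(\sigma)$ is either $S$ or the projection of the Borel set

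$$\{(x,e)\in S\times G(\sigma)\mid e[x]=0\}.$$

It is therefore analytic. We now determine when it must be Borel.

We use three classical facts [7, 14.2, 14.3 and 18.10]. Every uncountable Polish space contains an analytic set that is not Borel. Every analytic subset of a Polish space $X$ is the projection of a $G_\delta$ subset of $X\times\{0,1\}^{\mathbb N}$. Finally, by the Lusin–Novikov theorem, a Borel subset of a product of two Polish spaces has a Borel projection if its fibres over that projection are countable.

**Definition 4.1.** A subset of $E_x$ is *small in $E_x$* if it can be covered by countably many points and countably many sets $E_y\subsetneq E_x$. The set $E_x$ is *essential* if it is not small in itself.

By Lemma 2.1, $E_x$ is essential exactly when $N(x)$ is not generated by countably many vectors together with countably many smaller normal cones of $S$.

The following lemma uses the familiar Cantor–Bendixson removal of small open parts (compare [15]).

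**Lemma 4.2.** *Suppose that there are uncountably many distinct essential sets. Then there are continuous injections*

$$\hat x:\{0,1\}^{\mathbb N}\to S,\qquad \hat e:\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}\to E$$

*such that $\hat x(\xi')\in F(\hat e(\xi,\eta))$ if, and only if, $\xi'=\xi$.*

**Proof.** Choose an uncountable set $Y\subset S$ such that the sets $E_x$, $x\in Y$, are essential and distinct, and $\dim V_x$ is constant on $Y$. For distinct $x,y\in Y$, Lemma 2.1(d) gives

$$E_x\cap E_y=E_{(x+y)/2}\subsetneq E_x. \tag{2}$$

For $x\in Y$, delete from $E_x$ all its relatively open small subsets, and call the remainder $D_x$. Countably many of these subsets have the same union, so the deleted part is small. Hence $D_x\neq\emptyset$, and no nonempty relatively open subset of $D_x$ is small in $E_x$. Together with (2), this yields:

(I) If $x,y\in Y$ are distinct and an open set $O$ meets $D_x$, then $O\cap D_x$ contains infinitely many $e$ with $e[y]>0$.

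For open sets $U\subset\mathbb R^n$ and $O_1,\dots,O_p\subset\mathbb R^{n+1}$, let

$$Y(U;O_1,\dots,O_p):=\{x\in Y\cap U\mid D_x\cap O_i\ne\emptyset\text{ for all }i\}.$$

Let $U$ and the $O_i$ range over countable bases, and remove from $Y$ all those sets $Y(U;O_1,\dots,O_p)$ that are countable. Only countably many points are removed. The remainder $Y'$ satisfies:

(II) For arbitrary open sets $U,O_1,\dots,O_p$, the set $Y'\cap Y(U;O_1,\dots,O_p)$ is empty or uncountable.

Write $E=\bigcap_{k\ge0}\Omega_k$ with $\Omega_k$ open. For binary words $s,r$ of length $k$, we construct points $x_s\in Y'$ and open balls $U_s\subset\mathbb R^n$ and $O_{s,r}\subset\Omega_k$, of radius at most $2^{-k}$. They are to have the following properties, where $i,j\in\{0,1\}$:

(i) $x_s\in U_s$, and $D_{x_s}$ meets $O_{s,r}$ for every $r$ of length $k$;

(ii) $\operatorname{cl}U_{si}\subset U_s$, $\ \operatorname{cl}O_{si,rj}\subset O_{s,r}$, and $O_{si,r0}\cap O_{si,r1}=\emptyset$;

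(iii) $v[z]>0$ whenever $v\in O_{si,rj}$ and $z\in U_{s(1-i)}$.

For $k=0$, take any point of $Y'$, any element of its set $D_x$, and small balls about them. Suppose that stage $k$ is complete. By (i) and (II), for each $s$ there are two distinct points $x_{s0},x_{s1}\in Y'\cap U_s$ whose sets $D_{x_{si}}$ meet every $O_{s,r}$. By (I), each $D_{x_{si}}\cap O_{s,r}$ contains two distinct vectors $e_{si,r0}$ and $e_{si,r1}$ that are positive at $x_{s(1-i)}$. Sufficiently small balls about these finitely many points and vectors satisfy (i)–(iii).

Let $\hat x(\xi)$ be the common point of the balls $U_{\xi|k}$, and let $\hat e(\xi,\eta)$ be the common point of the balls $O_{\xi|k,\eta|k}$. Both maps are continuous. Their values lie in $S$ and in $\bigcap\Omega_k=E$, respectively.

Passing to the limit in (i) gives $\hat e(\xi,\eta)[\hat x(\xi)]=0$. If $\xi'\ne\xi$, applying (iii) at the first place where they differ gives $\hat e(\xi,\eta)[\hat x(\xi')]>0$. These two relations, together with the disjointness in (ii), show that both maps are injective. ∎

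**Theorem 4.3.** *Let $S$ be any nonempty closed convex set.*

(a) *If there are only countably many essential sets, then $R(\sigma)$ is a Borel set for every continuous representation $\sigma$.*

(b) *Otherwise, $S$ contains a Cantor set $C$ such that every analytic subset of $C$ equals $C\setminus R(\sigma)$ for some continuous linear representation $\sigma$. In particular, $R(\sigma)$ need not be Borel.*

**Proof.** (a) Let $H_1,H_2,\dots$ be the essential sets. We claim that, for every $x\in S$, the set

$$E_x\setminus\bigcup\{H_j\mid H_j\subset E_x\} \tag{3}$$

is countable. We argue by induction on $\dim V_x$. If $E_x$ is essential, (3) is empty. Otherwise, $E_x$ is covered by a countable set and countably many sets $E_y\subsetneq E_x$. By Lemma 2.1(d), the induction hypothesis applies to each of these, and the claim follows.

We may assume that $L\subset M(\sigma)$, since otherwise $R(\sigma)=\emptyset$. The sets $S_j:=\{x\in S\mid H_j\subset E_x\}$ are closed, and each $H_j$ is closed in $E$. Consequently

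$$Z:=\{(x,e)\in S\times G(\sigma)\mid e[x]=0\}\setminus\bigcup_j(S_j\times H_j)$$

is a Borel set. Its fibre over $x$ is contained in (3), so its projection $Z_0\subset S$ is Borel by the Lusin–Novikov theorem. By Lemma 3.2,

$$S\setminus R(\sigma)=Z_0\cup\bigcup\{S_j\mid H_j\cap G(\sigma)\ne\emptyset\},$$

which is a Borel set.

(b) Take $\hat x$ and $\hat e$ from Lemma 4.2, and let $C$ be the range of $\hat x$. If $A\subset C$ is analytic, $\hat x^{-1}(A)$ is the projection on the first factor of a $G_\delta$ set $\Gamma\subset\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$. Since $\hat e$ is a homeomorphism onto a compact set, $G:=\hat e(\Gamma)$ is a $G_\delta$ set. Hence $\sigma_G$ is continuous. The point $\hat x(\xi)$ is irregular for $\sigma_G$ exactly when $(\xi,\eta)\in\Gamma$ for some $\eta$. Thus $C\setminus R(\sigma_G)=A$. ∎

**Corollary 4.3.1.** *The regular points of a continuous representation form a Borel set if $\dim S\le3$, and also if every normal cone of $S$ is countably generated.*

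**Proof.** In the second case there are no essential sets. In the first, suppose that $E_x$ is essential. Then it is uncountable, so the pointed cone $V_x\cap V_0$ has dimension at least three. Therefore

$$\dim N(x)\ge\dim L+3=n-\dim S+3\ge n.$$

Normal cones at distinct points have disjoint interiors, so this can happen at only countably many points. ∎

The bound on the dimension is sharp, even when Guignard's condition holds everywhere.

**Example.** Let

$$S:=\{(p,q)\in\mathbb R^2\times\mathbb R^2\mid \|p\|^2+\|q\|\le1\},$$

and let $\mathbb S$ be the unit circle. For $s\in\mathbb S$, the normal cone at $(s,0)$ is generated by the vectors $(2s,w)$, $w\in\mathbb S$, and each of them spans an extreme ray. Let $e(s,w)\in E$ be the normalization of the inequality $2s'p+w'q\le2$. On $S$ we have

$$2s'p+w'q\le2\|p\|+1-\|p\|^2\le2,$$

with equality throughout only at $(s,0)$. Hence $F(e(s,w))=\{(s,0)\}$.

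Let $A\subset\mathbb S$ be any analytic set. Since $\mathbb S$ contains a Cantor set, $A$ is the projection of a $G_\delta$ set $\Gamma\subset\mathbb S\times\mathbb S$. The map $e$ embeds $\mathbb S\times\mathbb S$ in $E$, so $G:=e(\Gamma)$ is a $G_\delta$ set. By Lemmas 3.2 and 3.3, $\sigma_G$ is a continuous linear system that satisfies Guignard's condition at every feasible point, and its irregular points form exactly the set $A\times\{0\}$.

**Example.** For the cone of positive semidefinite $d\times d$ matrices, the extreme inequalities are $z'Xz\ge0$, and $E_X$ is the projective space of $\ker X$. A real projective space of positive dimension is not a countable union of proper subspaces. Thus $E_X$ is essential exactly when $\dim\ker X\ge2$. Case (a) of Theorem 4.3 occurs for $d\le2$, and case (b) for $d\ge3$.

## 5. Local and global qualifications

The F–M qualification implies regularity of all the feasible points, and this in turn implies Guignard's condition at all of them. To see when these implications can be reversed, we divide $E$ into three classes.

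**Definition 5.1.** An extreme inequality $e$ is *asymptotic* if $F(e)=\emptyset$, *tangent* if $E_x=\{e\}$ for some $x\in S$, and *singular* in the remaining case.

If $S$ has interior points, a singular inequality is one that touches $S$, but only at points with more than one supporting hyperplane. By Lemma 2.1(b), there are no asymptotic inequalities when $S$ is bounded or, more generally, when each linear function bounded above on $S$ attains its supremum.

**Theorem 5.2.** *Let $S$ be a nonempty closed convex set.*

(a) *Every representation that satisfies Guignard's condition at all points is regular at all points if, and only if, $S$ has no singular extreme inequality.*

(b) *Every representation that is regular at all points satisfies the F–M qualification if, and only if, $S$ has no asymptotic extreme inequality.*

(c) *Suppose that $\operatorname{int}S\ne\emptyset$. Every representation that satisfies Slater's qualification satisfies the F–M qualification if, and only if, $S$ has no asymptotic extreme inequality.*

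*Parts (a) and (b) remain true if only continuous linear representations are considered.*

**Proof.** (a) Suppose that Guignard's condition holds everywhere. At a relative interior point we have $V_x=L$. The convex cone $M(\sigma)\cap L$ is thus dense in $L$, and so equals $L$. If $E_x=\{e\}$, then $V_x=L+\mathbb R_+e$, and density forces $e\in M(\sigma)$. Hence $G(\sigma)$ contains no tangent inequality. If there are no singular ones, Lemma 3.2 gives $R(\sigma)=S$.

Conversely, if $e$ is singular, $\sigma_{\{e\}}$ satisfies Guignard's condition everywhere and is irregular on the nonempty set $F(e)$.

(b) By Lemma 3.2, $R(\sigma)=S$ means that $L\subset M(\sigma)$ and that every element of $G(\sigma)$ is asymptotic. This gives sufficiency. If $e$ is asymptotic, $\sigma_{\{e\}}$ is regular everywhere and fails the F–M qualification.

(c) Sufficiency follows from (b) and [10, Theorem 3.8].

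For necessity, translate $S$ so that $0_n\in\operatorname{int}S$, and let $\gamma$ be its gauge. The system $\sigma:=\{\gamma(x)^2-1\le0\}$ represents $S$ and satisfies Slater's qualification. If $\gamma(y)=r$, the subgradients of the constraint at $y$ are the vectors $2rw$ with $w\in\partial\gamma(y)$. Here $w'y=r$ and $(w,1)\in V$. The corresponding generator of $M(\sigma)$ is

$$(2rw,\ r^2+1)=2r\,(w,1)+(r-1)^2\,\mathbf 1 .$$

Let $e\in E\cap M(\sigma)$. Since $L=\{0\}$, Lemma 2.1(b) shows that $e$ is a positive multiple of one of these generators, and that $r=1$ for this generator. Then $y\in S$ and $e[y]=0$. Thus every asymptotic extreme inequality is missing, and the F–M qualification fails if there is one. ∎

**Remark.** The global condition of [2] and [8] requires the closedness of the cone generated by $\mathbf 1$ and the epigraphs of the conjugates $f_t^*$. This cone lies between $M(\sigma)$ and $V$, and it equals $M(\sigma)$ for linear systems. Part (b) therefore holds for that condition too.

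The boundedness assumption in [10, Theorem 4.5] cannot simply be omitted. The set $\{x\in\mathbb R^2\mid x_2\ge\exp x_1\}$ has the asymptotic extreme inequality $x_2\ge0$. On the other hand, our condition is strictly weaker than the attainment hypothesis of [8], as the last example shows.

**Example.** Let

$$S:=\{x\in\mathbb R^3\mid x_1\ge0,\ x_2\ge0,\ x_1+x_2\ge\exp(-x_3)\}.$$

The infimum of $x_1+x_2$ on $S$ is zero and is not attained. The set $S$ is defined by $x_1\ge0$, $x_2\ge0$ and

$$x_1+x_2\ge(1+r-x_3)\exp(-r),\qquad r\in\mathbb R,$$

and each of these inequalities holds with equality at some point of $S$.

After normalization, their only further limits are $x_1+x_2\ge0$, as $r\to+\infty$, and $\mathbf 1$, as $r\to-\infty$. Together with these limits they form a compact set of vectors that are positive at an interior point of $S$. This set therefore generates a closed cone, which is $V$, and so it contains $E$.

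The inequality $x_1+x_2\ge0$ is not extreme. Hence $S$ has no asymptotic extreme inequality. Every representation of $S$ that is regular at all points, and in particular every Slater representation, satisfies the F–M qualification.
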